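\documentclass[draftclsnofoot,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\Vor}{\mathcal{V}}
\newcommand{\Bab}{\mathcal{B}}
\newcommand{\Wall}{\mathcal{W}}
\newcommand{\bV}{\bm{V}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bz}{\bm{z}}
\newcommand{\be}{\bm{e}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\yv}{\bm{y}_{v}}
\newcommand{\ynp}{\bm{y}_{np}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{The Communication Cost of Coding Gain in Distributed Nearest Lattice Point Search}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Exact nearest lattice point search is studied in a broadcast network with $n$ nodes. Each node holds one coordinate of a vector that is uniform on the Babai cell of an upper triangular generator matrix, and the cost of a protocol is the entropy of its transcript. We ask for the least cost over all such matrices, reduced or not, whose lattice has nominal coding gain at least $\gamma$. For fixed $1<\gamma<2$ the answer is $\Theta(\log n)$. For fixed $\delta>0$, large $n$ and $2+\delta\le\gamma\le n^{1-\delta}$, it lies between $c_\delta\gamma\log^2 n$ and $C\gamma\log^3 n$; the remaining factor of $\log n$ is left open. Thus the order of the cost jumps at a gain of $3$ dB, and in the stated range above it the cost is linear in the gain up to logarithmic factors. In particular, any gain $o(n/\log^3 n)$ is attainable at a cost per node that tends to zero.
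\end{abstract}

\section{Introduction}

The nearest lattice point problem asks for the point of a lattice $\Lambda\subset\mathbb{R}^n$ at the least Euclidean distance from a given vector $\bx$. In its distributed form, node $j$ of an $n$-node network sees only $x_j$. Vaishampayan and Bollauf~\cite{VB17,VB18} solve this problem in two stages. Stage-I finds the Babai point~\cite{Babai}, and Stage-II corrects it to the nearest point. For $n=2$ they show that interaction permits an error-free Stage-II at finite average cost. Their protocol is most expensive for the hexagonal lattice, which leads them to suggest that better lattices cost more.

In this paper we let the designer choose the lattice. We fix the number of nodes and a target $\gamma$ for the nominal coding gain, or equivalently for the packing density, and ask for the cheapest lattice that meets the target. We denote its Stage-II cost by $\zeta^*(n,\gamma)$. The cubic lattice has gain $1$ and cost $0$. A direct sum of copies of a fixed denser lattice has a cost proportional to $n$. It is natural to ask whether every node must pay in this way for a gain above $1$, and how the price grows with $\gamma$.

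The closest earlier work is as follows. A converse for the two-node comparison step of~\cite{VB18} is in~\cite{V17}. Stage-I is studied in~\cite{BVC}, where the error probability of the Babai point is observed to grow with the packing density. Li and El Gamal~\cite{LEG} bound the entropy of a partition of a convex body into dyadic cubes; their upper bound is at least of order $n\log n$. The analogue of our question for trellis complexity is due to Tarokh and Blake~\cite{TB}, who show that this complexity grows at least exponentially with the gain. We know of no earlier bounds relating the gain to the Stage-II cost in high dimension.

Our contributions are listed below. Throughout, the source is uniform on a Babai cell, protocols make no errors, and cost means transcript entropy.
\begin{itemize}
\item For every fixed $1<\gamma<2$ we show that $\zeta^*(n,\gamma)=\Theta(\log n)$. The checkerboard lattice $D_n$ attains this order (Theorems~\ref{thm:Dn} and~\ref{thm:lower}).
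\item For fixed $\delta\in(0,1)$, large $n$ and $2+\delta\le\gamma\le n^{1-\delta}$, we show that
\[
c_\delta\,\gamma\log^2 n\ \le\ \zeta^*(n,\gamma)\ \le\ C\,\gamma\log^3 n
\]
(Theorems~\ref{thm:upper} and~\ref{thm:lower}). The order of the cost therefore jumps at $\gamma=2$, which is $3$ dB. The lower bound covers every upper triangular real generator matrix and any number of rounds.
\item The upper bound holds for all $1\le\gamma\le cn/\log^2n$, using generator matrices that are not reduced. No lattice has gain above $n$, so a gain within a polylogarithmic factor of the best possible is compatible with a vanishing cost per node.
\item The lower bounds rest on a structural result (Theorem~\ref{thm:structure}). Suppose that the gain is at least $1$ and the cost is polynomially smaller than $n$. Then a typical axis-parallel line meets one Voronoi wall per Babai cell, close to the cell boundary, and the corresponding coordinate of the nearest point jumps there by about one side length.
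\end{itemize}

Notation is fixed in Sec.~\ref{sec:prelim} and the model in Sec.~\ref{sec:model}. The protocols are described and analyzed in Sec.~\ref{sec:protocols}. The geometry forced by a low cost is developed in Sec.~\ref{sec:geometry} and turned into lower bounds in Sec.~\ref{sec:lower}. A discussion and a summary follow in Secs.~\ref{sec:discussion} and~\ref{sec:summary}. Theorem~\ref{thm:structure} is proved in the Appendix.

\section{Mathematical Preliminaries}
\label{sec:prelim}

Let $\Lambda=\bV\mathbb{Z}^n$ have minimum distance $d_{\min}$. Its \emph{nominal coding gain} is
\[
\gamma(\Lambda)=d_{\min}^2/|\det\bV|^{2/n}.
\]
Minkowski's theorem gives $\gamma(\Lambda)\le n$. The nearest lattice point to $\bx$ is $\yv(\bx)$, and the Voronoi cell of the origin is
\[
\Vor=\{\bx:\ 2\langle\bx,\bv\rangle\le\|\bv\|^2\text{ for all }\bv\in\Lambda\}.
\]
It is convex and symmetric, has volume $|\det\bV|$, and contains the ball of radius $d_{\min}/2$.

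Let $\bV=(V_{ij})$ be upper triangular with diagonal entries $a_1,\dots,a_n>0$. The \emph{Babai point} is $\ynp(\bx)=\bV\bu$, where
\begin{equation}\label{eq:babai}
u_j=\Big\lfloor \tfrac12+\Big(x_j-\sum_{i>j}V_{ji}u_i\Big)\Big/a_j\Big\rfloor,\qquad j=n,\dots,1.
\end{equation}
The \emph{Babai cell} of the origin is $\Bab=\prod_j[-a_j/2,a_j/2)$, and its lattice translates partition $\mathbb{R}^n$.

Logarithms are natural, $\log^+=\max(\log,0)$, and $\be_j$ is the $j$th unit vector. Entropy and mutual information are written $H$ and $I$. All boxes are axis-parallel.

\section{Lattice Basis, Source Model and Cost}
\label{sec:model}

\subsection{Lattice Basis and Source}
We allow every upper triangular generator matrix with positive diagonal. As in~\cite{VB18}, the source density is constant on each Babai cell. Once the Babai point has been found and subtracted, node $j$ holds $X_j$, where $\bX$ is uniform on $\Bab$. At high resolution the Stage-I rate depends on the lattice only through its determinant, so lattices are compared by their Stage-II cost.

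\subsection{Protocols}
Every message is heard by all nodes. The past messages determine who speaks next, or that the protocol stops. A message takes countably many values and is a measurable function of the past messages and of the speaker's coordinate. A protocol is \emph{exact} if, almost surely, it stops and its transcript $T$ determines $\yv(\bX)$.

Its \emph{cost} is $\zeta=H(T)$, the sum of the conditional entropies of the messages. This is the ideal entropy coding convention of~\cite{VB18,V17}. We define $\zeta^*(n,\gamma)$ as the infimum of $\zeta$ over all $\bV$ with $\gamma(\Lambda)\ge\gamma$ and all exact protocols. Randomization does not help, since conditioning on the coins cannot increase the entropy.

\section{Description of the Protocols and Rate Calculations}
\label{sec:protocols}

Both protocols use a sublattice of $\mathbb{Z}^n$. Write $\bX=\bz^\emptyset+\bm f$, with $\bz^\emptyset\in\mathbb{Z}^n$ and $\bm f\in[-\frac12,\frac12)^n$. Let $s_j$ be the sign of $f_j$, and call $\omega_j=1-2|f_j|$ the \emph{reliability} of node $j$. In both protocols the $\omega_j$ are independent and uniform on $[0,1]$. For a set $F$ of nodes, put
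\[
\bz^F=\bz^\emptyset+\sum_{j\in F}s_j\be_j,\qquad \omega(F)=\sum_{j\in F}\omega_j .
\]
Then $\|\bX-\bz^F\|^2=\|\bm f\|^2+\omega(F)$.

Searching over the least reliable positions is a classical decoding idea~\cite{Chase,FL}. The additional task here is to certify the answer while most nodes report only that they are reliable.

\subsection{Gains Below 3 dB}

\begin{theorem}\label{thm:Dn}
The lattice $D_n=\{\bz\in\mathbb{Z}^n:\sum_j z_j\text{ even}\}$, with basis $2\be_1,\be_1+\be_2,\dots,\be_1+\be_n$, has gain $2^{1-2/n}$ and an exact protocol of cost $O(\log n)$.
\end{theorem}

\begin{proof}
The gain follows from $d_{\min}^2=2$ and $\det\bV=2$. Only the first coordinate of $\bz^\emptyset$ can be nonzero, and node 1 sends it. If it is even, the answer is $\bz^\emptyset$. Otherwise the answer is $\bz^{\{j\}}$, where $j$ minimizes $\omega_j$~\cite{CS}.

To find $j$, in round $\ell=1,2,\dots$ each node says whether $\omega_j<\ell/n$. Each of the $N_\ell$ nodes for which this holds also sends $s_j$ and $\lfloor 2^\ell n\omega_j\rfloor$. The protocol stops in the first round $J$ in which there is a unique smallest reported integer. Failure to stop requires that nobody reports or that two reports agree. Hence
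\[
\Pr\{J>\ell\}\le e^{-\ell}+\ell 2^{-\ell}.
\]
Since $\E N_\ell^2\le\ell^2+\ell$, the Cauchy--Schwarz inequality gives $\E[JN_J]=O(1)$, where $J=N_J=0$ in the even case. In particular $H(J)+H(N_J)=O(1)$. The reports of the last round determine those of the earlier rounds, and each is specified by one of at most $2nJ2^J$ values. Thus $H(T)=O(\log n)$.
\end{proof}

\subsection{Larger Gains}

\begin{theorem}\label{thm:upper}
There are absolute constants $c,C>0$ such that $\zeta^*(n,\gamma)\le C\gamma\log^3 n$ for all large $n$ and all $1\le\gamma\le cn/\log^2 n$.
\end{theorem}

\begin{proof}
\emph{The lattice.} We use a random Construction A lattice, as in~\cite{Loeliger}. Let $k=\lceil2\gamma\rceil+1$ and let $p$ be a prime with $2n+1<p<4n+2$. Let $\bm M=[\bm I_k\ \ \bm M']$, with $\bm M'$ uniform in $\mathbb{F}_p^{k\times(n-k)}$, and put
\[
\Lambda=\{\bz\in\mathbb{Z}^n:\bm M\bz=0\bmod p\},\qquad
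\bV=\begin{pmatrix}p\bm I_k&-\bm M'\\0&\bm I_{n-k}\end{pmatrix}.
\]
A vector that is nonzero modulo $p$ lies in $\Lambda$ with probability at most $p^{-k}$. At most $(2n+1)^{k-1}$ integer vectors have squared norm at most $k-1$, so $d_{\min}^2\ge2\gamma$ with probability at least $1-1/p$. Since $p^{2k/n}\le2$, the gain is then at least $\gamma$.

The cell $\Bab$ does not depend on $\bm M'$. The syndrome $\bm M\bz^\emptyset$ is uniform on $\mathbb{F}_p^k$, and the syndrome, $\bm f$ and $\bm M'$ are independent.

\emph{The protocol.} Put
\[
b=\lceil\log_2(n^2p^k)\rceil,\qquad \tau_0=12b/n,\qquad g=\lceil5\log_2n\rceil,\qquad\tau=(g+1)\tau_0 .
\]
Then $n\tau=O(\gamma\log^2n)$, and $\tau\le1/2$ if $c$ is small. Let $R=\{j:\omega_j<\tau\}$.

In round 0 the first $k$ nodes send their coordinates of $\bz^\emptyset$; the other coordinates are zero. Every node says whether it is in $R$, and the nodes in $R$ send $s_j$ and $\lfloor n^6\omega_j\rfloor$. In round $\ell\ge1$, every node sends the $\ell$th binary digit of $f_j+\frac12$. The protocol stops as soon as all inputs consistent with the transcript lie in one Voronoi cell.

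The entropy of round 0 is at most
\begin{equation}\label{eq:round0}
k\log p+n\tau\log(e/\tau)+n\tau\log(2n^6)=O(\gamma\log^3n).
\end{equation}

\emph{Round 0 almost always suffices.} Replacing $z_j^\emptyset$ by $z_j^\emptyset+\ell s_j$ adds $\ell(\ell-1)+\ell\omega_j$ to the squared distance. This is at least $|\ell|$ if $\ell<0$. If $\ell\ge1$, it is at least both $\ell\omega_j$ and $\omega_j+\ell-1$. Given $\bz\in\mathbb{Z}^n$, let $F=\{j\in R: s_j(z_j-z_j^\emptyset)\ge1\}$ and $\bu=\bz-\bz^F$. It follows that
\begin{equation}\label{eq:penalty}
\|\bX-\bz\|^2\ge\|\bm f\|^2+\omega(F)+\tau\|\bu\|_1 .
\end{equation}
The pair $(F,\bu)$ is determined by $\bz$ and the messages of round 0.

We now list four events. Each fails with probability $O(n^{-2})$, over $\bX$ and $\bm M'$.

(a) \emph{At least $3b+3$ reliabilities are at most $\tau_0$.} Their number is binomial with mean $12b$, so the Chernoff bound applies.

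Condition on an $\bm f$ that satisfies (a) and has distinct subset sums $\omega(F)$. Let $N(E)$ count the sets $F\subset R$ with $\omega(F)\le E$, and let $E_0$ be least with $N(E_0)=2^b$. If $E\le E_0$, a set counted by $N(E)$ has at most $b$ elements, because all its subsets are counted too. It can therefore be extended by a node of reliability at most $\tau_0$ in at least $2b+3$ ways. Each extension arises at most $b+1$ times. So $N(E+\tau_0)\ge2N(E)$, and
\begin{equation}\label{eq:growth}
N(E_0-i\tau_0)\le2^{b-i},\qquad i=0,1,\dots.
\end{equation}

(b) \emph{Some $F\subset R$ with $\omega(F)\le E_0$ has $\bz^F\in\Lambda$.} Each of these $2^b$ events has probability $p^{-k}$, and each pair has probability at most $p^{-2k}$. By Chebyshev's inequality, none occurs with probability at most $p^k2^{-b}\le n^{-2}$.

(c) \emph{No $F\subset R$ and $\bu\ne0$ satisfy both $\bz^F+\bu\in\Lambda$ and $\omega(F)+\tau\|\bu\|_1\le E_0+\tau_0$.} By \eqref{eq:growth}, the expected number of such pairs is at most
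\[
\sum_{\ell\ge1}(2n)^\ell\,2^{b-g\ell}p^{-k}\le2n^2\sum_{\ell\ge1}(2n^{-4})^\ell=O(n^{-2}).
\]

(d) \emph{The nearest lattice point beats all others by at least $n^{-3}$ in squared distance.} The vector $\bm Z=\bX-\yv(\bX)$ is uniform on $\Vor$, so
\begin{equation}\label{eq:shell}
\Pr\{\bm Z\notin(1-\alpha)\Vor\}\le n\alpha .
\end{equation}
If $\bm Z\in(1-\alpha)\Vor$, then $\|\bm Z-\bv\|^2-\|\bm Z\|^2\ge\alpha\|\bv\|^2\ge\alpha$ for all nonzero $\bv\in\Lambda$. Take $\alpha=n^{-3}$.

Suppose that (a)--(d) hold. By (b), (c) and \eqref{eq:penalty}, the nearest point is $\bz^{F^*}$ for some $F^*\subset R$ with $\omega(F^*)\le E_0$. Replace $\bX$ by any input with the same round-0 messages. Each $\omega(F)$ with $F\subset R$ changes by at most $n^{-5}$, and \eqref{eq:penalty} holds for the new input. So $\bz^{F^*}$ still beats the lattice points with $\bu=0$, by (d), and those with $\bu\ne0$, by (c). The protocol therefore stops after round 0.

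\emph{The later rounds.} By Markov's inequality we can fix $\bm M'$ so that the gain is at least $\gamma$ and the protocol passes round 0 with probability $O(n^{-2})$. If $\bm Z\in(1-\alpha)\Vor$, then $\Vor$ contains the ball of radius $\alpha/2$ about $\bm Z$. By \eqref{eq:shell}, the protocol passes round $\ell$ with probability at most $2n^{3/2}2^{-\ell}$. The expected number of later rounds is thus $O(n^{-2}\log n)$. Each takes $n$ bits, so together they add $o(1)$ to \eqref{eq:round0}.
\end{proof}

\section{Geometric Structure Forced by a Low Cost}
\label{sec:geometry}

A lower bound cannot assume that $\Lambda\subset\mathbb{Z}^n$, or that the $a_j$ are comparable. We show that a cheap protocol forces the Voronoi walls to resemble those of Sec.~\ref{sec:protocols} nonetheless.

Fix $\delta\in(0,1)$. From now on $n$ is large in terms of $\delta$, and asymptotic notation is uniform in everything except $\delta$. In this section we assume that $\det\bV=1$, that $d_{\min}\ge1$, and that we are given an exact protocol with
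\begin{equation}\label{eq:standing}
\zeta+1\le n^{1-\delta/2}=\eta^{20}n,\qquad\text{where }\eta=n^{-\delta/40}.
\end{equation}
We also put $\eps=\eta^{1/3}$.

\subsection{Boxes and Side Lengths}
The inputs that produce a given transcript form a product set $A_1\times\dots\times A_n$. Writing $\bX_{-j}$ for the coordinates other than $X_j$, we obtain
\begin{equation}\label{eq:split}
\zeta=\sum_j\zeta_j,\qquad \zeta_j=\E\log\frac{a_j}{|A_j|}=H(T\mid\bX_{-j}).
\end{equation}
The \emph{hull} of a transcript of positive probability is the box $\prod_j[\operatorname{ess\,inf}A_j,\operatorname{ess\,sup}A_j]$. It lies in the Voronoi cell of the output, because that cell is closed and convex.

Some transcript has probability at least $e^{-\zeta}$. Translate its hull into $\Vor$ and average it with its reflection in the origin. This gives a centered box $Q\subset\Vor$ whose sides satisfy
\begin{equation}\label{eq:Q}
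q_j\le a_j,\qquad\sum_j\log(a_j/q_j)\le\zeta .
\end{equation}

The cell $\Vor$ also contains a centered cube of side $n^{-1/2}$. By convexity it contains a box with sides $(1-1/n)q_j+n^{-3/2}$. The volume of this box is at most $1$ and at least $\frac14e^{-\zeta}\prod_j\max(1,n^{-3/2}/a_j)$. Hence, for every set $U$ of indices,
\begin{equation}\label{eq:sides}
\sum_{j\in U}\log^+(1/a_j)\le2|U|\log n+\zeta+2 .
\end{equation}
Since $\sum_j\log a_j=0$, it follows that $\sum_j|\log a_j|\le5n\log n$.

Group the indices into \emph{classes} according to $\lfloor\log_2a_j\rfloor$. Call a set of indices \emph{balanced} if it meets each class in no element or in at least $\eta^3n$ elements. By Markov's inequality, all but $\eta n$ indices lie in $O(\eta^{-1}\log n)$ classes. Consequently, \emph{any set of indices can be made balanced by removing at most $2\eta n$ elements.}

\subsection{Voronoi Walls and Babai Chords}
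Let $\Wall$ be the set of points with exactly two nearest lattice points. For $\bx\in\Wall$, let $\bv=\bv(\bx)$ be their difference, with its first nonzero coordinate positive. Let $\mu$ be surface measure on $\Wall\cap\Bab$, divided by $\|\bv\|$.

Modulo $\Lambda$ there is one wall for each pair of opposite facets of $\Vor$, and these two facets differ by the translation $\bv$. The divergence theorem for the field $x_j\be_j$ on $\Vor$ therefore gives
\begin{equation}\label{eq:iso}
\int v_j^2\,d\mu=1 .
\end{equation}

By \eqref{eq:babai}, the Babai cells cut each line parallel to $\be_j$ into \emph{chords} of length $a_j$. A \emph{shifted chord} runs from the midpoint of one chord to the midpoint of the next. Let $r_j(\bx)\in[0,\frac12]$ be the distance from $\bx$ to the nearer end of its chord, divided by $a_j$.

Let $L_j$ be the chord through $\bX$, let $L_j'=L_j+a_j\be_j$ be the next chord, and let $L_j^+=L_j+\frac12a_j\be_j$ be the shifted chord between them. These segments depend only on $\bX_{-j}$. Since $\bX+a_j\be_j$ is uniform modulo $\Lambda$, the chords $L_j$ and $L_j'$ have the same law modulo $\Lambda$.

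Projection of a wall along $\be_j$ multiplies its area by $|v_j|/\|\bv\|$, and the projection of $\Bab$ has volume $1/a_j$. So, for every $\Lambda$-periodic function $h\ge0$,
\begin{equation}\label{eq:line}
a_j\int h\,|v_j|\,d\mu=\E\sum_{\bx\in L_j\cap\Wall}h(\bx)=\E\sum_{\bx\in L_j^+\cap\Wall}h(\bx).
\end{equation}

Let $\rho_j^+$ and $\rho_j^-$ be the largest values of $r_j$ at wall points in the upper and lower halves of $L_j$, taken to be $0$ if there are none. The corresponding points cut $L_j$ into three intervals. Given $\bX_{-j}$, the nearest lattice point determines which interval contains $\bX$. With $\phi(r)=r\log(1/r)$, equation \eqref{eq:split} gives
\begin{equation}\label{eq:depth}
\E[\phi(\rho_j^+)+\phi(\rho_j^-)]\le\zeta_j .
\end{equation}

\subsection{Clean Crossings}
Call $\bx\in\Wall$ \emph{$j$-clean} if it is the only wall point on its shifted chord in direction $\be_j$, and
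\[
r_j(\bx)<\eta,\qquad\big||v_j|-a_j\big|\le\eps a_j .
\]

\begin{theorem}\label{thm:structure}
Suppose that $\det\bV=1$, $d_{\min}\ge1$, and some exact protocol satisfies \eqref{eq:standing}. Then there is a balanced set $G$ of $n-O(\eps n)$ indices such that, for each $j\in G$, the segment $L_j^+$ contains a $j$-clean point with probability at least $1-\eps$.
\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}

We record the consequences that will be needed. Put $S=\sum_{j\in G}a_j^{-2}$. Applying \eqref{eq:sides} to the complement of $G$ gives $\sum_{j\in G}\log a_j\le o(n)$. The AM--GM inequality and the balance of $G$ then give, respectively,
\begin{equation}\label{eq:S}
S\ge(1-o(1))n,\qquad\max_{j\in G}a_j^{-2}\le\frac{4S}{\eta^3n}.
\end{equation}

For a wall point $\bx$, define
\begin{gather*}
F(\bx)=\{j\in G:\bx\text{ is $j$-clean}\},\qquad t=|F(\bx)|,\qquad t^*=|\{j\in G:|v_j|\ge a_j/2\}|,\\
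\hat\bv=\sum_{j\in F(\bx)}\operatorname{sign}(v_j)\,a_j\be_j,\qquad\omega=\sum_{j\in F(\bx)}a_j^2\,r_j(\bx).
\end{gather*}
For $j\in G$, Theorem~\ref{thm:structure} and \eqref{eq:line} give $\mu\{j\in F(\bx)\}=(1+O(\eps))a_j^{-2}$. By \eqref{eq:iso}, the integral of $v_j^2$ over the remaining wall points is then $O(\eps)$. For each of the $O(\eps n)$ indices outside $G$, the integral of $v_j^2$ is $1$. Summing over $j$, we obtain
\begin{equation}\label{eq:means}
\begin{aligned}
\int t\,d\mu&=(1+O(\eps))S,&\qquad\int\|\hat\bv\|^2d\mu&=(1+O(\eps))n,\\
\int(t^*-t)\,d\mu&=O(\eps S),&\int\|\bv-\hat\bv\|^2d\mu&=O(\eps n).
\end{aligned}
\end{equation}
A $j$-clean point is the only wall point in its half of the chord, and it satisfies $r_j\le\phi(r_j)/\log(1/\eta)$. So \eqref{eq:line} and \eqref{eq:depth} give
\begin{equation}\label{eq:m}
\int\omega\,d\mu\le(1+O(\eps))\,m,\qquad\text{where }m=\frac{\zeta+1}{\log(1/\eta)} .
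\end{equation}

\section{Lower Bounds on the Communication Cost}
\label{sec:lower}

By \eqref{eq:m}, a low cost forces the coordinates in $F(\bx)$ to be very close to Babai boundaries, which is unlikely for any particular set $F$. A large minimum distance allows only a small fraction of all sets to occur, much as in Johnson's bound for constant weight codes~\cite{Johnson}. Unless $m$ is large, the walls then have too little measure to satisfy \eqref{eq:means}.

\begin{theorem}\label{thm:lower}
For every $\delta\in(0,1)$ there is $c_\delta>0$ such that the following hold for all large $n$, every upper triangular $\bV$ and every exact protocol.
\begin{enumerate}
\item[(i)] If $\gamma(\Lambda)\ge1+\delta$, then $\zeta\ge c_\delta\log n$.
\item[(ii)] If $\gamma(\Lambda)\ge\gamma$, where $2+\delta\le\gamma\le n^{1-\delta}$, then $\zeta\ge c_\delta\,\gamma\log^2n$.
\end{enumerate}
\end{theorem}

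\begin{proof}
In case (i) put $\gamma=1+\delta$. Scale so that $\det\bV=1$, and hence $d_{\min}^2\ge\gamma$. We may assume $\zeta\le\gamma\log^2n$, so that Sec.~\ref{sec:geometry} applies. Define
\[
\kappa=\frac\delta4,\qquad\theta=\frac{10m}{\kappa S},\qquad\pi_j=\frac{2e\theta}{a_j^2},\qquad\lambda=\sum_{j\in G}\pi_j=\frac{20em}{\kappa}.
\]
Note that $\lambda=O(\gamma\log n)$. For $F\subset G$ write $\pi(F)=\prod_{j\in F}\pi_j$, so that $\sum_{|F|=t}\pi(F)\le\lambda^t/t!$.

\emph{Step 1: the measure carried by one set.} For $F\subset G$ of size $t\ge1$, we claim that
\begin{equation}\label{eq:first}
\mu\{\bx:F(\bx)=F,\ \omega\le\theta t\}\le\pi(F)/\theta .
\end{equation}
Fix $i\in F$. The values $r_j$, $j\ne i$, are constant on $L_i$, and they are independent and uniform on $[0,\frac12]$. By the formula for the volume of a simplex and the inequality $t^{t-1}\le e^{t-1}(t-1)!$,
\[
\Pr\Big\{\sum_{j\in F\setminus\{i\}}a_j^2r_j\le\theta t\Big\}\le\frac{(\theta t)^{t-1}}{(t-1)!}\prod_{j\in F\setminus\{i\}}\frac2{a_j^2}\le\pi(F\setminus\{i\}).
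\]
The chord $L_i$ contains at most two $i$-clean points, and $|v_i|\ge(1-\eps)a_i$ at each. By \eqref{eq:line}, the measure in \eqref{eq:first} is at most $2(1-\eps)^{-1}a_i^{-2}\pi(F\setminus\{i\})$. This proves the claim.

\emph{Step 2: regular wall points.} Let $\nu$ be the probability measure proportional to $t\,d\mu$. Call a wall point with $t\ge1$ \emph{regular} if
\[
\|\hat\bv\|^2\le(1+\kappa)t,\quad\ \omega\le\theta t,\quad\ \|\bv-\hat\bv\|^2\le\sqrt\eps\,t,\quad\ t^*\le2t,\quad\ t\le\gamma\log^3n .
\]
Apply Markov's inequality with \eqref{eq:S}--\eqref{eq:m}. The first condition fails with $\nu$-probability at most $(1+o(1))/(1+\kappa)\le1-\kappa/2$. The second fails with probability at most $\kappa/8$, and the third and fourth with probability $o(1)$. By \eqref{eq:first}, the probability that the second holds and the fifth fails is at most
\[
\frac{2}{\theta S}\sum_{t>\gamma\log^3n}\frac{t\lambda^t}{t!}=4e\sum_{t>\gamma\log^3n}\frac{\lambda^{t-1}}{(t-1)!}=o(1).
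\]
So the regular points have $\nu$-probability at least $\kappa/4$, and the integral of $t\,d\mu$ over them is at least $\kappa S/5$. Let $\mathcal F$ be the family of sets $F(\bx)$ with $\bx$ regular. Then \eqref{eq:first} gives
\begin{equation}\label{eq:key}
2m\le\sum_{F\in\mathcal F}|F|\,\pi(F).
\end{equation}
At every regular point we also have
\begin{equation}\label{eq:long}
\gamma\le\|\bv\|^2\le(1+\kappa+o(1))\,t,\qquad\|\bv-\hat\bv\|=o(\sqrt\gamma).
\end{equation}

\emph{Step 3: proof of (i).} Since $\gamma\ge1+4\kappa$, \eqref{eq:long} forces $t\ge2$. Then \eqref{eq:key} gives $2m\le\lambda(e^\lambda-1)$, that is, $e^\lambda-1\ge\kappa/(10e)$. So $\lambda$, and hence $m$, is bounded below by a positive constant depending only on $\delta$. This proves (i). The same bound on $m$ holds in case (ii).

\emph{Step 4: proof of (ii).} Let $w=\max(1,\lfloor\gamma/6\rfloor)$. By \eqref{eq:long}, every $F\in\mathcal F$ has at least $w$ elements. For each $F\in\mathcal F$, choose one regular point with that set, and let $\bv_F$ and $\hat\bv_F$ be its vectors.

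Delete from $F$ the $w$ indices with the smallest $a_j$. By the first regularity condition, their values $a_j^2$ sum to at most $(1+\kappa)w$. Call the remaining set, together with the signs of $\bv_F$ on it, the \emph{label} of $F$.

Suppose that distinct sets $F,F'$ have the same label. If $w=1$, the deleted indices differ, so
\[
\|\hat\bv_F-\hat\bv_{F'}\|^2\le2(1+\kappa)=2+\delta/2.
\]
If $w\ge2$, then
\[
\|\hat\bv_F-\hat\bv_{F'}\|^2\le4(1+\kappa)w\le5\gamma/6.
\]
Because $\gamma\ge2+\delta$, both bounds are at most $(1-\delta/6)\gamma$. With \eqref{eq:long}, this gives $\|\bv_F-\bv_{F'}\|<\sqrt\gamma\le d_{\min}$. Hence $\bv_F=\bv_{F'}$.

All the sets of size $t$ with a given label therefore lie in a single set $\{j\in G:|v_j|\ge a_j/2\}$, which has at most $2t$ elements. So there are at most $4^t$ of them. A remaining set carries at most $2^t$ sign patterns, and $|F|\le2^t$. With $\pi_{\max}=\max_{j\in G}\pi_j$, inequality \eqref{eq:key} becomes
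\[
2m\le(16\pi_{\max})^w\sum_{U\subset G}16^{|U|}\pi(U)\le(16\pi_{\max})^we^{16\lambda}.
\]
By \eqref{eq:S} and \eqref{eq:standing}, $\pi_{\max}\le4\lambda/(\eta^3n)=O(\eta^{17})$, so $16\pi_{\max}\le\eta^{16}$. Since $m$ is bounded below, $\lambda\ge w\log(1/\eta)-O(1)$. Finally,
\[
\zeta+1=\frac{\kappa\lambda}{20e}\log\frac1\eta,\qquad w\ge\frac\gamma{12},\qquad\log\frac1\eta=\frac\delta{40}\log n,
\]
and (ii) follows.
\end{proof}

\begin{remark}
A weaker bound holds with no restriction on $\gamma$: we have $\zeta^*(n,\gamma)\ge k\log2$, where $k=\lfloor\gamma/64\rfloor$. To see this, take $\det\bV=1$ and $k\ge1$. The box $Q$ of \eqref{eq:Q} exists for every protocol of finite cost, and $\Vor$ contains the sum of $(1-k/n)Q$ and a ball of radius $k\sqrt\gamma/(2n)$. Consider the points that leave $(1-k/n)Q$ in exactly $k$ coordinates, by at most $\sqrt{k\gamma}/(2n)$ in each. They lie in $\Vor$. By the AM--GM inequality, their volume is at least
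\[
\binom nk\Big(1-\frac kn\Big)^ne^{-\zeta}\Big(\frac{\sqrt{k\gamma}}n\Big)^k\ge4^{-k}e^{-\zeta}(\gamma/k)^{k/2}\ge2^ke^{-\zeta}.
\]
This volume is at most $1$, which gives the bound.
\end{remark}

\section{Discussion}
\label{sec:discussion}

The three logarithms in Theorem~\ref{thm:upper} have separate origins. The syndrome has order $\gamma\log n$ bits. Excluding all corrections that involve reliable nodes multiplies the number of reporting nodes by $\log n$. Each report then costs order $\log n$. Theorem~\ref{thm:lower} recovers counterparts of the first and third factors. We do not know whether the second is necessary, and we have not determined the order of $\zeta^*(n,\gamma)$ at $\gamma=2$ exactly.

Two features of the model matter for the upper bounds. First, a cost below one bit per node is possible because most nodes send highly predictable messages. Realizing it requires entropy coding over many source vectors, or a medium in which silence is free. Second, the matrices of Sec.~\ref{sec:protocols} are not reduced, unlike the planar bases of~\cite{VB18}. Triangularizing a reduced basis would in general rotate the lattice and change its cost. The lower bounds apply to reduced bases as well, and to the expected length of any prefix-free encoding of the transcript.

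Nominal coding gain measures packing density. We make no claim about the cost of lattices that approach the Shannon limits for quantization or for the Gaussian channel.

\section{Summary and Conclusions}
\label{sec:summary}

We have bounded the least entropy needed to correct the Babai point without error, for a uniform source, among lattices of a prescribed nominal coding gain. A fixed gain strictly between $1$ and $2$ costs $\Theta(\log n)$ in total. A gain $\gamma$ between $2+\delta$ and $n^{1-\delta}$ costs at least order $\gamma\log^2n$ and at most order $\gamma\log^3n$. Packing density therefore does have a price, as the planar results of~\cite{VB18} suggested. For a given gain, however, that price grows only polylogarithmically with the number of nodes.

\appendix[Proof of Theorem~\ref{thm:structure}]

Let $K_j$ be the number of wall points on $L_j^+$, and let $\Delta_j$ be the sum of $|v_j|$ over them. Almost every line parallel to $\be_j$ changes Voronoi cell only at wall points, and at each of these the $j$th coordinate of $\yv$ increases by $|v_j|$. By \eqref{eq:iso} and \eqref{eq:line}, $\E\Delta_j=a_j$.

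Let $D_j$ be the event that some wall point of $L_j\cup L_j'$ has $r_j\ge\eta$. Since $\phi\ge\eta$ on $[\eta,\frac12]$, inequality \eqref{eq:depth} gives
\begin{equation}\label{eq:D}
\sum_j\Pr(D_j)\le2\zeta/\eta=O(\eta n).
\end{equation}

The main task is to show that $\Delta_j$ is rarely much smaller than $a_j$. If it were, the correction to the Babai point would reveal too much about a random shift of the input. Write $\bm Z(\bx)=\bx-\yv(\bx)$, which is $\Lambda$-periodic.

\emph{Step 1: a sparse shift barely affects the other coordinates.} Fix a class with $N\ge\eta^3n$ members, on which $a\le a_j<2a$. In Steps 1 and 2, averages over $j$ are taken in this class.

Let $\bxi$ be independent of $\bX$, with independent coordinates. For $j$ in the class, $\xi_j=(2-3\eta)a_j$ with probability $\eta^5$, and $\xi_j=0$ otherwise. Outside the class, $\xi_j=0$. Put $\bX'=\bX+\bxi$ and
\[
\bu=\yv(\bX')-\yv(\bX)=\bxi+\bm Z(\bX)-\bm Z(\bX').
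\]
Given $\bxi$, both $\bX$ and $\bX'$ are uniform modulo $\Lambda$. Hence $\E[\bu\mid\bxi]=\bxi$.

Every $\bx$ in the hull of the transcript of $\bX$ has $\yv(\bX)$ as a nearest point. Adding the nearest-point inequalities for $\bx$ and $\bX'$ gives $\langle\bX'-\bx,\bu\rangle\ge0$. Let $d_j$ be the distance from $X_j$ to the nearer end of the $j$th side of the hull. Choosing the corner $\bx$ that maximizes $\langle\bx,\bu\rangle$, we obtain $\sum_jd_j|u_j|\le\langle\bxi,\bu\rangle$. Therefore
\[
\E\sum_jd_j|u_j|\le\E\|\bxi\|^2\le16\eta^5Na^2 .
\]
Given $T$, the variable $X_j$ is uniform on $A_j$. Also $\Pr\{|A_j|<a_j/2\}\le2\zeta_j$, by \eqref{eq:split}. So $\Pr\{d_j\le\eta^2a_j\}\le4\eta^2+2\zeta_j$. It follows that the average of $\Pr\{|u_j|>\eta a_j\}$ is at most $20\eta^2+2\zeta/N=O(\eta^2)$. Thus the numbers
\[
\beta_j=\Pr\big\{|Z_j(\bX')-Z_j(\bX)|>\eta a_j\ \big|\ \xi_j=0\big\}
\]
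have average $O(\eta^2)$. By translation invariance modulo $\Lambda$, we also have
\begin{equation}\label{eq:beta}
\beta_j=\Pr\big\{|Z_j(\bX')-Z_j(\bX+\xi_j\be_j)|>\eta a_j\ \big|\ \xi_j\ne0\big\}.
\end{equation}

\emph{Step 2: the correction cannot record the shift.} Let $\bm Y'=\yv(\bX')-\ynp(\bX')$. It has the law of $\yv(\bX)$, so $H(\bm Y')\le\zeta$. Since $\bm Z(\bX')+\bm Y'\in\Bab$,
\[
\ell_j\le Z_j(\bX')\le\ell_j+a_j,\qquad\text{where }\ell_j=-Y_j'-a_j/2 .
\]
Let $\psi_j$ be the indicator of the event $\ell_j>Z_j(\bX)+\eta a_j$. It is a function of $(\bX,\bm Y')$. By the independence of the $\xi_j$,
\[
\sum_jI(\xi_j;\psi_j)\le I(\bxi;\bX,\bm Y')=I(\bxi;\bm Y'\mid\bX)\le\zeta .
\]
Put $\chi_j=|\E[\psi_j\mid\xi_j\ne0]-\E[\psi_j\mid\xi_j=0]|$. Pinsker's inequality gives $I(\xi_j;\psi_j)\ge2\eta^5(1-\eta^5)\chi_j^2$. So the average of $\chi_j$ is at most $(\zeta/(\eta^5N))^{1/2}\le\eta^6$.

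If $\psi_j=1$, then $Z_j(\bX')>Z_j(\bX)+\eta a_j$. Hence $\E[\psi_j\mid\xi_j=0]\le\beta_j$. Now consider the event
\[
B_j=\big\{Z_j(\bX+(2-3\eta)a_j\be_j)>Z_j(\bX)+(1+2\eta)a_j\big\},
\]
which is independent of $\bxi$. If $\xi_j\ne0$, the event $B_j$ occurs, and the event in \eqref{eq:beta} does not, then
\[
\ell_j\ge Z_j(\bX')-a_j>Z_j(\bX)+\eta a_j,
\]
so $\psi_j=1$. Thus $\Pr(B_j)\le2\beta_j+\chi_j$, and the average of $\Pr(B_j)$ is $O(\eta^2)$.

\emph{Step 3: the total jump.} Suppose that $D_j$ fails and $\Delta_j<(1-5\eta)a_j$. These conditions depend only on $\bX_{-j}$. Independently of them, $X_j+a_j/2\in[\eta a_j,2\eta a_j]$ with probability $\eta$. In that case the wall points between $\bX$ and $\bX+(2-3\eta)a_j\be_j$ are exactly those on $L_j^+$. So $Z_j$ increases between these two points by $(2-3\eta)a_j-\Delta_j$, and $B_j$ occurs. Consequently
\[
\Pr\{\Delta_j<(1-5\eta)a_j\}\le\Pr(B_j)/\eta+\Pr(D_j).
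\]
At most $2\eta n$ indices lie in classes with fewer than $\eta^3n$ members. Summing over all $n$ indices and using \eqref{eq:D}, we get
\begin{equation}\label{eq:jump}
\sum_j\Pr\{\Delta_j<(1-5\eta)a_j\}=O(\eta n).
\end{equation}
Because $\Delta_j\ge0$ and $\E\Delta_j=a_j$, this implies
\begin{equation}\label{eq:L1}
\sum_j\E|\Delta_j/a_j-1|=2\sum_j\E\max(1-\Delta_j/a_j,\,0)=O(\eta n).
\end{equation}

\emph{Step 4: the jump is made at a single wall.} Since $Q\subset\Vor$, every lattice vector satisfies $\sum_jq_j|v_j|\le\|\bv\|^2$. Integrating this and using \eqref{eq:iso} and \eqref{eq:line} gives
\[
\sum_j(q_j/a_j)\,\E K_j\le n.
\]
By \eqref{eq:Q}, $\sum_j(1-q_j/a_j)\le\zeta$, so $\sum_j\E\min(K_j,2)\le n+2\zeta$. With \eqref{eq:jump}, we obtain
\begin{equation}\label{eq:single}
\sum_j\Pr\{K_j\ge2\}\le\sum_j\Pr\{K_j=0\}+2\zeta=O(\eta n).
\end{equation}

The segment $L_j^+$ contains a $j$-clean point whenever $K_j=1$, $|\Delta_j/a_j-1|\le\eps$ and $D_j$ fails. By \eqref{eq:D}, \eqref{eq:L1} and \eqref{eq:single}, the probabilities that it contains none sum to $O(\eta n/\eps)=O(\eps^2n)$. They therefore exceed $\eps$ for only $O(\eps n)$ indices. Remove these indices, and then at most $2\eta n$ more to make the remaining set balanced. The result is the required set $G$. \hfill$\square$

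\end{document}
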